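# Optimal Detection of High-degree Entities without Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many API requests are needed to find the $k$ entities of largest in-degree in a network with $N$ users and $M\le N$ entities, when one request returns one neighbor list. The two-stage algorithm of Avrachenkov, Litvak, Ostroumova Prokhorenkova and Suyargulova is sublinear for regularly varying in-degrees. We drop this assumption and prove matching lower bounds.

On a uniformly random graph with any prescribed in-degrees, the two-stage algorithm is exactly optimal for given quotas of user and entity requests. For every in-degree sequence with maximum at most $N/2$ and no tie at rank $k$, and every error probability up to $1/10$, we determine the worst-case number of requests up to an absolute constant. A stopping rule attains this number without knowing the sequence.

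Heavy tails turn out to be unnecessary for sublinearity. In the directed Erdős–Rényi graph with $\log N/N\ll p\le 1/2$, finding the top entity takes $(1+o(1))N\log\log N/\log N$ requests. Up to a sharp noise factor, this many requests suffice in every model with independent, sufficiently noisy edges whose top expected in-degrees are $\omega(\log N)$ and at most $N/2$.

## I. Introduction

An outside observer sees a social network through a rate-limited API, so even listing its most followed accounts is costly. Avrachenkov, Litvak, Ostroumova Prokhorenkova and Suyargulova [1] proposed a two-stage method: read whom $n_1$ random users follow, and then look up the in-degrees of the $n_2$ entities seen most often. They showed that roughly $N^{1-\gamma}$ requests suffice in a directed graph whose in-degrees are independent and regularly varying with tail exponent $1/\gamma$. They attributed this efficiency to the heavy tail.

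Their work leaves three questions.

- Can an adaptive crawler, perhaps one that also reads follower lists, do much better?
- What determines the cost when the in-degrees do not follow a power law?
- How can the observer know when to stop? In [1], the reference answer comes from a much longer run of the same algorithm, and the performance predictions are approximations.

We answer these questions one in-degree sequence at a time. For a given sequence, under the mild restrictions listed below, the worst-case cost of the algorithm of [1] can be improved by at most a constant factor. Its sublinearity, on the other hand, extends to networks in which all in-degrees are almost equal.

## II. Problem formulation and our contribution

Let $(V,W,E)$ be a bipartite graph with $N$ users in $V$ and $M\le N$ entities in $W$. A directed graph, with loops allowed, is the case $V=W$. The IDs are known and the edges are not. There are two kinds of request, each of unit cost.

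- A *user request* returns the set of all out-neighbors of a user, as in the analysis in [1].
- An *inspection* returns the in-degree of an entity. In our lower bounds it also returns the entire set of followers.

Write $F=(F_1\ge\dots\ge F_M)$ for the in-degrees. In the analysis, entity $j$ is the entity of rank $j$, with ties ordered in advance. Fix $1\le k<M$ and $0<\delta\le1/10$. Logarithms are natural, $a\wedge b=\min\{a,b\}$, and $a_+=\max\{a,0\}$.

The cost is expressed through the Poisson rate function
$$I(x,f)=x\log\frac xf-x+f=\int_f^x\frac{x-u}{u}\,du .$$
Call a positive integer $n$ *sufficient* if there is a level $x\in(0,F_k]$ such that
$$\sum_{j\le k}e^{-nI(x,F_j)/N}\le\delta,\qquad \sum_{j\le M}e^{-nI(x,F_j\wedge x)/N}\le n. \tag{1}$$
Informally, after $n$ user requests the top $k$ entities appear to lie above level $x$, and only about $n$ entities do so in total. Define
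$$n^*=n^*(F,k,\delta)=\min\big(\{M\}\cup\{n: n\text{ is sufficient}\}\big).$$

Our results are as follows.

1. **Exact optimality (Theorem 1).** On a uniformly random graph with in-degrees $F$, no algorithm with $n_1$ user requests and $n_2$ inspections outperforms the two-stage algorithm with the same quotas. This holds for both performance metrics of [1].
2. **The cost of each sequence (Theorem 2).** On every graph, $32n^*$ requests suffice. If $F_1\le N/2$ and $F_k>F_{k+1}$, then $cn^*$ requests are necessary in the worst case, even for an algorithm that is told $F$. Here $c>0$ is an absolute constant.
3. **Stopping (Theorem 3).** An algorithm that knows only $N,M,k,\delta$ stops with the correct list after $O(n^*)$ requests, with probability at least $1-\delta$, on every graph.
4. **Light tails (Example 1 and Theorem 4).** For $M=N$, finding the top entity costs $\Theta(N^{2/3})$ if the in-degrees are evenly spread over $[N/4,N/2]$. In random graphs with independent edges, noise level $\sigma$, and top expected in-degrees that are $\omega(\log N)$ and at most $N/2$, the worst-case cost is $(1+o(1))N\log\log N/(\sigma\log N)$.

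Optimality here refers to the class of all graphs with given in-degrees. An algorithm that exploits further structure may be faster on particular graphs.

Section III reviews earlier work. Sections IV and V define the algorithm and the metrics. Sections VI–IX prove the four results in order, and Section X concludes.

## III. Related work

Brautbar and Kearns [3] gave upper and lower bounds for finding a vertex of approximately maximal degree by jumping and crawling. Their bounds concern whole classes of graphs, such as all graphs or power-law graphs. Very fast local searches exist for preferential attachment graphs when the degrees of neighbors are visible [4], [5]. Avrachenkov, Litvak, Sokol and Towsley [2] used a random walk and proposed stopping rules based on plug-in Poisson estimates. Our rule also uses a plug-in estimate, and its error bound accounts for repeated testing.

The closest recent work we know is by Oettershagen [6], who certifies a top-$k$ set using a noisy oracle and an exact one. He counts only exact calls and conditions on the radius $\epsilon$ of the confidence intervals. His upper bound is the number of items within $4\epsilon$ of the $k$-th value, his lower bound concerns the number within $\epsilon$, and these numbers need not be comparable. In our model one sample concerns all entities. We charge for both kinds of request and match the bounds for each sequence separately.

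Comparing an algorithm with one tailored to the instance, up to relabeling, is the benchmark of the gap-entropy conjecture in best-arm identification [7]. That conjecture was recently proved in [8], [9]. There, a single algorithm must pay an extra iterated-logarithm term, a phenomenon going back to Farrell [10]. Theorem 3 shows that the present problem has no such term.

Several tools below are classical. The exchange argument in Section VI comes from ranking and selection [11], [12]. Lemma 1 is a change of measure of the kind used for bandits [13]. The viewpoint of Section IX is that of smoothed analysis [14]. To our knowledge, the characterization by $n^*$, the constant-factor stopping rule and the sharp threshold of Theorem 4 are new.

## IV. Algorithm description

We use the algorithm of [1], with users sampled without replacement.

> **Algorithm 1 (two-stage), with $n_1\le N$ and $n_2\le M$.**
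>
> *First stage.* Request $n_1$ distinct uniformly random users. Let $S_w$ be the number of them that follow $w$, and put $X_w=NS_w/n_1$.
>
> *Second stage.* Inspect the $n_2$ entities with the largest $S_w$, breaking ties uniformly at random.

Chernoff's bound remains valid without replacement [15]. Hence, on every graph,
$$\begin{aligned}\mathrm P(X_j\ge x)&\le e^{-n_1I(x,F_j)/N}&&(x\ge F_j),\\ \mathrm P(X_j\le x)&\le e^{-n_1I(x,F_j)/N}&&(0\le x\le F_j).\end{aligned}\tag{2}$$
Substituting $u=v^2$ gives $I(x,f)=\int_{\sqrt f}^{\sqrt x}2(\sqrt x-v)(1+\sqrt x/v)\,dv$, and therefore
$$(\sqrt x-\sqrt f)^2\le I(x,f)\le\big(1+\max\{1,\sqrt{x/f}\}\big)(\sqrt x-\sqrt f)^2. \tag{3}$$
Put $r_j=\sqrt{F_j}$. By (2) and (3), for $a\ge0$ and either sign,
$$\mathrm P\big(\pm(\sqrt{X_j}-r_j)\ge a\big)\le e^{-n_1a^2/N}. \tag{4}$$
Finally, for $f\le x\le z$,
$$I(z,f)=I(z,x)+I(x,f)+(z-x)\log(x/f)\ge I(z,x)+I(x,f). \tag{5}$$

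## V. Performance metrics

Let $R$ be the set of ranks of the inspected entities. An algorithm *succeeds* if $\{1,\dots,k\}\subseteq R$. An algorithm that merely names the top $k$ entities can be made to succeed with $k$ more requests.

A function $\varphi(R)$ is a *monotone metric* if it does not decrease when a rank is added to $R$, or when a rank in $R$ is replaced by a smaller one outside $R$. The indicator of success is monotone. So are the two metrics of [1]: the fraction $|R\cap\{1,\dots,k\}|/k$ and the first-error index $\min\{j\ge1:j\notin R\}$.

For lower bounds we use the uniformly random graph $\mathcal G(F)$ with in-degrees $F$. It is generated by choosing a uniform bijection $\pi:W\to\{1,\dots,M\}$ and then giving each $w$ an independent uniform set of $F_{\pi(w)}$ followers. An algorithm that fails with some probability on $\mathcal G(F)$ fails with at least that probability on some fixed graph with in-degrees $F$.

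## VI. Optimality of two stages

**Theorem 1.** *Fix $F$, a monotone metric $\varphi$, and quotas $n_1\le N$, $n_2\le M$. Consider any adaptive randomized algorithm that knows $F$ and makes at most $n_1$ user requests and $n_2$ inspections, in any order. On $\mathcal G(F)$, its value of $\mathbb E\varphi(R)$ is at most that of Algorithm 1.*

In particular, Algorithm 1 with $n_1=n_2=n$ is at least as good as every algorithm with $n$ requests in total.

*Proof.* Let $A$ be the given algorithm. We may assume that it never repeats a request.

*Step 1: user requests can be made first.* Construct $A'$ as follows. It requests distinct random users $u_1,\dots,u_{n_1}$ and then simulates $A$.

- Suppose the $i$-th user request of $A$ is $v_i$. For each uninspected $w$, declare that $v_i$ follows $w$ exactly when $u_i$ really does. For each inspected $w$, use the follower set already given to $A$.
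- Suppose $A$ inspects $w$ after $i$ user requests. Then $A'$ obtains the real in-degree of $w$. It keeps the followers already declared among $v_1,\dots,v_i$, and adds a uniform subset of the other users to reach this in-degree.

Condition on $\pi$ and on the transcript seen by $A$ after $i$ user requests, and let $s_w$ be the number of followers of $w$ declared so far. In both the real and the simulated run, the next requested user follows each uninspected $w$ independently with probability $(F_{\pi(w)}-s_w)/(N-i)$. In both runs, an inspection returns a uniform completion of the follower set. By induction, $\pi$ and the transcript have the same joint law in the two runs. Thus $A'$ performs exactly as $A$ does, and it uses only the in-degrees of the entities it inspects.

*Step 2: the best fixed set of inspections.* Strengthen $A'$ by letting an inspection of $w$ reveal $\pi(w)$. At any time after the user requests, the conditional law of $\pi$ on the set $U$ of uninspected entities is proportional to
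$$\prod_{w\in U}h(S_w,F_{\pi(w)}),\qquad h(s,f)=\binom{N-n_1}{f-s}\Big/\binom Nf .$$
Binomial coefficients are log-concave in the lower index, so
$$h(s,f)h(s',f')\ge h(s,f')h(s',f)\qquad(s\ge s',\ f\ge f').$$
Let $w,w'\in U$ satisfy $S_w\ge S_{w'}$. Pair each assignment $\pi$ with the one that exchanges the ranks of $w$ and $w'$. In each pair, the assignment giving $w$ the smaller rank is at least as likely. Hence, in a fixed set of future inspections containing $w'$ but not $w$, replacing $w'$ by $w$ does not decrease the conditional mean of $\varphi$. Among fixed sets of size $l$, any $l$ entities of $U$ with the largest counts are therefore optimal.

*Step 3: adaptivity does not help.* Order $W$ by decreasing count, breaking ties at random once. We claim that, with $l$ inspections left, it is optimal to take the first $l$ uninspected entities. This is trivial for $l=0$. For $l\ge1$, whichever entity is inspected next, induction shows that it is optimal to continue with the first $l-1$ remaining ones, regardless of the answer. The resulting plan is a fixed set, so Step 2 proves the claim. Taking $l=n_2$ gives Algorithm 1. ∎

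## VII. Complexity for a given in-degree sequence

We begin with the upper bound, which needs no independence between entities.

**Proposition 1.** *Let $n$ be sufficient, $16n\le n_1\le N$ and $2n\le n_2\le M$. On every graph with in-degrees $F$, Algorithm 1 fails with probability at most $2\delta^2$.*

*Proof.* Take $x$ from (1), and put $\varepsilon_0=n/N$, $\rho=\sqrt x$ and $y=(\rho+r_k)/2$. By (1) and (3),
$$\sum_{j\le k}e^{-2\varepsilon_0(r_j-\rho)^2}\le\delta. \tag{6}$$
For $j\le k$ we have $r_j-y\ge(r_j-\rho)/2$. By (4) and (6), with probability at least $1-\delta^2$ all these entities have $\sqrt{X_j}>y$.

If $F_j<x$, then (2), (5), (3) and (6) give
$$\mathrm P(\sqrt{X_j}>y)\le e^{-16\varepsilon_0(y-\rho)^2-16\varepsilon_0I(x,F_j)}\le\delta^2e^{-\varepsilon_0I(x,F_j)}.$$
By (1) and Markov's inequality, with probability at least $1-\delta^2$ at most $n$ such entities have $\sqrt{X_j}>y$. Also by (1), at most $n$ entities have $F_j\ge x$. On both events, the top $k$ entities are among the at most $2n$ entities with $\sqrt{X_j}>y$, and all of those are inspected. ∎

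For the lower bound we need a converse to (2). Let $\mathrm{kl}(a,b)$ be the relative entropy between Bernoulli laws with means $a$ and $b$. Under $\mathrm P_f$, let $S$ count the followers of an entity of in-degree $f$ among $n$ distinct random users.

**Lemma 1.** *Let $\varepsilon=n/N\le1/4$. If $x,f\le N/2$ and $1\le t\le(x\wedge f)/2$ are integers, then*
$$\mathrm{kl}\big(\mathrm P_x(S\ge t),\mathrm P_f(S\ge t)\big)\le8\varepsilon I(x,f).$$

*Proof.* Draw the users one at a time, stopping at the $t$-th follower or after $n$ draws. Suppose that $i<n$ draws have produced $s<t$ followers. The relative entropy of the next draw is
$$\mathrm{kl}\Big(\frac{x-s}{N-i},\frac{f-s}{N-i}\Big)=\int_f^x\frac{(x-u)\,du}{(u-s)(N-i-u+s)}\le\frac8NI(x,f),$$
because $u-s\ge u/2$ and $N-i-u+s\ge N/4$. The chain rule and the data-processing inequality finish the proof. ∎

**Theorem 2.** *Let $M\le N$ and $\delta\le1/10$.*

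*(a) On every graph with in-degrees $F$, Algorithm 1 with $n_1=n_2=16n^*\wedge M$ succeeds with probability at least $1-\delta$.*

*(b) Let $F_1\le N/2$ and $F_k>F_{k+1}$. If an algorithm makes at most $n$ requests and succeeds on $\mathcal G(F)$ with probability at least $1-\delta$, then $n\ge cn^*$, where $c>0$ is an absolute constant.*

*Proof.* In (a), either all entities are inspected or Proposition 1 applies.

In (b), necessarily $n\ge k$. Since $n^*\le M$, we may assume $n\le M/20$, so that $\varepsilon=n/N\le1/20$. By Theorem 1, Algorithm 1 with $n_1=n_2=n$ succeeds on $\mathcal G(F)$ with probability at least $1-\delta$. Its counts $S_1,\dots,S_M$ are independent. We show that $Cn$ is sufficient for an absolute integer constant $C$.

*A separating count.* Let $t$ be the least integer with
$$\sum_{j>k}\mathrm P(S_j\ge t)\le16n. \tag{7}$$
Since $M-k>16n$, we have $t\ge1$. The number $Y$ of ranks $j>k$ with $S_j\ge t-1$ has mean above $16n$ and variance at most its mean. Thus $\mathrm P(Y>8n)\ge3/4$.

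Given counts with $Y>8n$, an entity with count below $t$ is no more likely to be inspected than any of these $Y$ entities. It is therefore inspected with probability at most $1/8$. As $Y$ is independent of $S_1,\dots,S_k$,
$$\delta\ge\frac34\cdot\frac78\Big(1-\prod_{j\le k}(1-b_j)\Big),\qquad b_j=\mathrm P(S_j<t).$$
It follows that $\sum_{j\le k}b_j\le-\log(1-32\delta/21)\le2\delta\le1/5$.

*The level.* Let $x$ be the least integer with $\mathrm P_x(S\ge t)\ge1/2$. Then $1\le x\le F_k$, and Markov's inequality gives $1\le t\le2\varepsilon x$. Adding one follower changes $S$ with probability $\varepsilon$, so $\mathrm P_x(S<t)\ge1/2-\varepsilon\ge2/5$.

*The first sum in (1).* The ratio $\mathrm{kl}(2/5,b)/\log(1/b)$ is continuous and positive on $(0,1/5]$ and tends to $2/5$ at zero. It is therefore at least some $c_1>0$. For $j\le k$, Lemma 1 gives $8\varepsilon I(x,F_j)\ge c_1\log(1/b_j)$. If $C\ge16/c_1$, then
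$$\sum_{j\le k}e^{-C\varepsilon I(x,F_j)}\le\sum_{j\le k}b_j^2\le4\delta^2\le\delta.$$

*The second sum in (1).* Take also $C\ge76$, and split the entities into three groups.

- The top $k$ entities contribute $k\le n$.
- Suppose $j>k$ and $F_j\ge4\varepsilon x$. Then $\mathrm P(S_j\ge t)\ge\frac14e^{-16\varepsilon I(x,F_j\wedge x)}$. For $F_j\ge x$ this follows from the choice of $x$. For $F_j<x$ it follows from Lemma 1 and $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$. By (7), these entities contribute at most $64n$.
- Suppose $F_j<4\varepsilon x$. Then $I(x,F_j)\ge x\log\frac1{4e\varepsilon}>0$. Since $C\varepsilon x\ge1$, each term is at most $4e\varepsilon$. These entities contribute at most $4e\varepsilon M\le11n$.

The total is at most $76n\le Cn$. Hence $n^*\le Cn$. ∎

Since $I(x,F_k)\le F_k$ for $x\le F_k$, we always have $n^*\ge M\wedge\big((N/F_k)\log(1/\delta)\big)$. For $M=N$, fixed $k$ and $\gamma<1$, this matches the order of the upper bound in [1, Theorem 2]. In general, $N/F_k$ can be far below the true cost.

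**Example 1 (bounded popularity).** Let $M=N$, $k=1$, $\delta=1/10$, and fix $\alpha>0$. For an integer $2\le\Delta\le N/2$, put
$$F_j=\Big\lfloor\Delta\Big(1-\tfrac12\big(\tfrac{j-1}N\big)^\alpha\Big)\Big\rfloor .$$
These are rounded quantiles of a law with *negative* extreme value index $-\alpha$. We claim that
$$n^*=\Theta_\alpha\big(N\Delta^{-1/(1+2\alpha)}\big).$$

Suppose $n=\varepsilon N\le N$ is sufficient. Then $\varepsilon\Delta>1$. Every $j$ with $(j-1)/N\le(\varepsilon\Delta)^{-1/(2\alpha)}$ has $\varepsilon I(x,F_j\wedge x)\le\varepsilon I(\Delta,F_j)=O(1)$, by (3). Thus (1) forces $(\varepsilon\Delta)^{-1/(2\alpha)}=O(\varepsilon)$, which is the lower bound.

Conversely, let $\varepsilon$ be a large constant multiple of $\Delta^{-1/(1+2\alpha)}$, and take $\sqrt x=\sqrt\Delta-\sqrt{(\log10)/\varepsilon}$. The first condition in (1) holds by (3). Using $(a-b)_+^2\ge a^2/2-b^2$, the second sum is at most
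$$10\sum_je^{-\varepsilon\Delta((j-1)/N)^{2\alpha}/32}=O_\alpha\big(1+N(\varepsilon\Delta)^{-1/(2\alpha)}\big),$$
which is at most $\varepsilon N$.

For $\alpha=1$ and $\Delta=N/2$, the cost is $\Theta(N^{2/3})$, although $N/F_1=2$.

## VIII. An optimal stopping rule

Theorem 2(a) requires knowing $n^*$. The usual remedy is to double the budget and divide $\delta$ among the rounds, which can cost an iterated logarithm. We avoid this loss by estimating a version of the second sum in (1). To stop $l$ rounds too early, the algorithm must underestimate that sum by a factor of $2^l$, and the probabilities of these events are summable.

> **Algorithm 2.** Set $L=800$. For $m=k,2k,4k,\dots$, put $\varepsilon=m/N$ and do the following.
>
> 1. If $Lm\ge M$, inspect all entities and return the best $k$.
> 2. Otherwise run Algorithm 1 afresh with $n_1=n_2=Lm$. Let $f_1\ge\dots\ge f_k$ be the largest in-degrees found in this round.
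> 3. Let $\hat\xi<\sqrt{f_k}$ be the unique solution of $\sum_{j\le k}e^{-\varepsilon(\sqrt{f_j}-\hat\xi)^2}=\delta$.
> 4. Return the best $k$ entities of this round if all three tests pass:
>    - **(T1)** $\hat\xi\ge\sqrt{f_k}/2$.
>    - **(T2)** $\sum_{w:\,X_w\ge f_k/64}\exp\big(-\varepsilon(\hat\xi-\sqrt{X_w})_+^2\big)\le m$.
>    - **(T3)** At most $m$ entities inspected in this round have $X_w\ge f_k/4$ and in-degree below $f_k/8$.

Test (T3) detects a sample in which many unpopular entities are overestimated together. We have not optimized the constants.

**Theorem 3.** *Let $M\le N$ and $\delta\le1/10$. On every graph, with probability at least $1-\delta$, Algorithm 2 returns entities of in-degrees $F_1,\dots,F_k$ after at most $Cn^*$ requests. Here $C$ is an absolute constant.*

*Proof.* We bound the probability of a wrong answer and the probability of a late stop by $\delta/2$ each.

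**Wrong answers.** Define $\xi_m$ like $\hat\xi$, with $F_j$ in place of $f_j$. It is deterministic and increases with $m$, and $\hat\xi\le\xi_m$ because $f_j\le F_j$. Test (T1) can pass only if $\xi_m\ge0$. Call such rounds *live*. In the first live round, $\sum_{j\le k}e^{-\varepsilon F_j}\le\delta$. Since $\varepsilon$ doubles each round,
$$\sum_{m\text{ live}}\ \sum_{j\le k}e^{-\theta\varepsilon F_j}\le\sum_{a\ge0}\delta^{\theta2^a}\le2\delta^\theta\qquad(\theta\ge1). \tag{8}$$

Let $E_m$ be the event that round $m$ passes the tests but misses some entity $j\le k$. Let $u$ be the smallest $X_w$ among the inspected entities. If (T1) and (T2) pass, then $\sqrt u<\hat\xi$, since otherwise each of the $Lm$ inspected entities would contribute $1$ to (T2). A missed entity has $X_j\le u$. Hence (4) gives
$$\mathrm P(E_m)\le\sum_{j\le k}e^{-L\varepsilon(r_j-\xi_m)^2}\le\delta^L. \tag{9}$$

To sum over the rounds, put
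$$W^\circ=\{j:F_j\ge F_k/32\},\qquad H_m=\sum_{j\in W^\circ}e^{-2\varepsilon(\xi_m-r_j)_+^2}.$$
The sequence $H_m$ is nonincreasing. Let $m^\dagger$ be the first $m\in\{k,2k,\dots\}$ with $H_m\le8m$.

*Early rounds: $m=m^\dagger/2^l$ with $l\ge1$.* Here $H_m\ge H_{m^\dagger/2}>2^{l+2}m$. Call $j\in W^\circ$ *bad* if
$$X_j<F_j/2\quad\text{or}\quad2\varepsilon(r_j-\sqrt{X_j})_+^2>l\log2 .$$
By (4), this has probability at most $e^{-L\varepsilon F_k/400}+2^{-Ll/2}$.

A member of $W^\circ$ that is not bad has $X_j\ge f_k/64$, so it appears in (T2). Moreover,
$$(\hat\xi-\sqrt{X_j})_+^2\le2(\xi_m-r_j)_+^2+2(r_j-\sqrt{X_j})_+^2,$$
so its term in (T2) is at least $2^{-l}$ times its term in $H_m$. Thus (T2) can pass only if bad entities carry more than half of $H_m$. By Markov's inequality, this has probability at most $2e^{-2\varepsilon F_k}+2^{1-400l}$. Combining this with (9), and using $\min\{a,b\}\le\sqrt{ab}$,
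$$\mathrm P(E_m)\le2e^{-2\varepsilon F_k}+\delta^{400}\,2^{1/2-200l}.$$
By (8), the early live rounds contribute at most $4\delta^2+\delta^{400}$.

*Late rounds: $m=2^lm^\dagger$ with $l\ge0$.* Put $\xi^\dagger=\xi_{m^\dagger}$ and $y=(\xi^\dagger+r_k)/2$. On $E_m$, at least one of the following holds:

- (i) $X_j\le F_j/4$ for some $j\le k$;
- (ii) $\sqrt{X_j}\le y$ for some $j\le k$;
- (iii) $u>F_k/4$ and $\sqrt u>y$.

By (4) and (8), case (i) has total probability at most $2\delta^{200}$ over the live rounds. Case (ii) has probability at most $\delta^{200\cdot2^l}$, because $r_j-y\ge(r_j-\xi^\dagger)/2$.

Suppose $E_m$ and (iii) hold. Then $f_k>\hat\xi^2>u>F_k/4$, and every inspected entity has $X_w>f_k/4$. By (T3), at least $(L-1)m$ inspected entities belong to $W^\circ$. At most $H_{m^\dagger}\le8m$ members of $W^\circ$ have $r_j\ge\xi^\dagger$. So at least $8m$ members of $W^\circ$ have both $r_j<\xi^\dagger$ and $\sqrt{X_j}>y$. By (4), the expected number of such entities is at most
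$$e^{-L\varepsilon(y-\xi^\dagger)^2}\sum_{j\in W^\circ:\,r_j<\xi^\dagger}e^{-L\varepsilon(\xi^\dagger-r_j)^2}\le\delta^{200\cdot2^l}H_{m^\dagger}.$$
Markov's inequality bounds this case by $\delta^{200\cdot2^l}$.

Summing over all rounds, a wrong answer has probability at most $4\delta^2+7\delta^{200}\le\delta/2$.

**Number of requests.** The algorithm never uses more than $5M$ requests. So assume that $n=n^*$ is sufficient, and take $x,\rho,\varepsilon_0$ as in Proposition 1. Let $K$ be a large absolute constant. Since $n\ge k$, there is a round with $Kn\le m<2Kn$. The cost up to and including this round is $O(n)$. It remains to show that, if $Lm<M$, this round passes the tests with probability at least $1-\delta/2$.

By Proposition 1, $f_j=F_j$ for all $j\le k$, except with probability $2\delta^2$. We may therefore analyze the tests with $F_k$ and $\xi_m$ in place of $f_k$ and $\hat\xi$. For $K\ge8$, inequality (6) gives $\xi_m\ge(\rho+r_k)/2$, so (T1) passes.

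The entities with $F_j\ge x$ contribute at most $n\le m/2$ to each of (T2) and (T3). We claim that an entity with $F_j<x$ contributes to each test, in expectation, at most
$$2e^{-c_2\varepsilon I(F_k,F_j)}, \tag{10}$$
where $c_2>0$ is absolute.

For $a\in\{1/4,1/64\}$, the ratio $I(a,z)/I(1,z)$ is continuous and positive on $0<z\le a/2$ and tends to $a$ at zero. Since $I$ is homogeneous, (2) shows that $\mathrm P(X_j\ge aF_k)$ is bounded by (10) whenever $F_j\le aF_k/2$. This proves the claim for (T3), and for (T2) when $F_j\le F_k/128$.

If $F_k/128<F_j<x$, put $g=r_k-r_j$, so that $\xi_m-r_j\ge g/2$. Splitting according to whether $\sqrt{X_j}\le r_j+g/4$, the expected term in (T2) is at most $2e^{-\varepsilon g^2/16}$. By (3), $I(F_k,F_j)\le13g^2$, and the claim follows.

By (5) and (3), $I(F_k,F_j)\ge(r_k-\rho)^2+I(x,F_j)$. If $c_2K\ge4$, then (6) shows that (10) is at most $2\delta^2e^{-\varepsilon_0I(x,F_j)}$. These bounds sum to at most $2\delta^2n$. By Markov's inequality, each of (T2) and (T3) fails with probability at most $\delta^2$. The total failure probability is at most $4\delta^2\le\delta/2$. ∎

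## IX. Sublinear complexity without heavy tails

Some sequences do require linearly many requests. For example, let $M=N$, $k=1$, and let one entity have in-degree $\Delta\in[2,N/2]$ while all others have $\Delta-1$. Then $n^*=\Omega(N)$. We now show that independent noise in the edges removes this obstacle when the top degrees grow.

Let $M=N\to\infty$, and let the edges be independent with arbitrary probabilities $p_{vw}$. Write $D_w$ for the in-degree of $w$, $\lambda_w=\mathbb ED_w$, and $s(\lambda)=\lambda(1-\lambda/N)$. For $\sigma\in(0,1]$, call the model *$\sigma$-noisy* if
$$\lambda_w\le N/2\quad\text{and}\quad\operatorname{Var}D_w\ge\sigma s(\lambda_w)\qquad\text{for all }w.$$
Every model with $p_{vw}=p_w\le1/2$ is $1$-noisy. Deleting each edge independently with probability $\sigma$ from *any* fixed graph with in-degrees at most $N/2$ gives a $\sigma$-noisy model.

We use Kolmogorov's exponential bounds [16, Theorem 5.2.2] in the following form. If $Z$ is a sum of independent Bernoulli variables with total variance $v$, and if $z\to\infty$ with $z^2=o(v)$, then
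$$\mathrm P(Z-\mathbb EZ\ge z\sqrt v)=e^{-(1+o(1))z^2/2}. \tag{11}$$
Below, "whp" means with probability tending to one.

**Theorem 4.** *Fix $k$, $\sigma\in(0,1]$ and $\eta\in(0,1)$. Let $\Lambda$ be the $k$-th largest expected in-degree, and put*
$$n_\sigma=\frac{N\log\log N}{\sigma\log N}.$$

*(a) In every $\sigma$-noisy model with $\Lambda\to\infty$, Algorithm 1 with $n_1=n_2=\lceil\eta N\rceil$ succeeds whp.*

*(b) In every $\sigma$-noisy model with $\Lambda/\log N\to\infty$, Algorithm 1 with $n_1=\lceil(1+\eta)n_\sigma\rceil$ and $n_2=2\lfloor N/\log N\rfloor=o(n_1)$ succeeds whp.*

*(c) For every algorithm with at most $(1-\eta)n_\sigma$ requests, there are $\sigma$-noisy models with $\Lambda/\log N\to\infty$ in which whp it inspects no entity of maximal in-degree. For $\sigma=1$, one can take $p_{vw}=p$ for any $p\le1/2$ with $Np/\log N\to\infty$.*

*Proof of (a) and (b).* Put $\varepsilon=n_1/N$ and choose parameters as follows.

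- For (a), let $K=\lfloor\eta N/2\rfloor$, $\ell=1$ and $\theta=1/2$, and let $z$ be a large constant.
- For (b), let $K=\lfloor N/\log N\rfloor$ and $\ell=\log N$. Fix $\theta>0$ with $(1-\theta)^3(1+\eta)>1$, and let $z^2=2(1-\theta)\log N$.

Let $\lambda$ be the larger of $\sqrt{\Lambda\ell}$ and the $K$-th largest expected in-degree. Put $s=s(\lambda)$ and $g=z\sqrt{\sigma s}$. For large $N$ we have $\lambda\le N/2$, so $s\ge\lambda/2$. Also $z^2=o(\lambda)$ and $g=o(\lambda)$.

First, $F_k\ge\lambda+g$ whp. If $\lambda=\sqrt{\Lambda\ell}$, which is $o(\Lambda)$, this follows from Chebyshev's inequality for the $k$ entities of largest mean. Otherwise $K$ entities have mean at least $\lambda$ and variance at least $\sigma s$. Each of them reaches $\lambda+g$ with probability bounded away from zero in (a), by the central limit theorem, and with probability at least $N^{-1+\theta-o(1)}$ in (b), by (11). These events are independent, so whp at least $k$ of them occur.

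Set $\tau=\lambda+(1-\theta)g$. Given the graph, $X_j$ has mean $F_j$ and variance at most $F_j/\varepsilon$. If $F_k\ge\lambda+g$, the probability that $X_j<\tau$ for some $j\le k$ is at most
$$\frac{k(\lambda+g)}{\varepsilon\theta^2g^2}=O\Big(\frac1{\varepsilon z^2}\Big). \tag{12}$$

Now take any $w$ with $\lambda_w\le\lambda$. All but at most $K$ entities are of this kind. Averaging over both the graph and the sample, Maclaurin's inequality gives $\mathbb Ee^{aS_w}\le(1+(e^a-1)\lambda/N)^{n_1}$ for $a\ge0$. Hence
$$\mathrm P(X_w\ge\tau)\le e^{-n_1\mathrm{kl}(\tau/N,\lambda/N)}=e^{-(1+o(1))(1-\theta)^2\varepsilon\sigma z^2/2}. \tag{13}$$
If at most $K$ of these entities reach $\tau$, and the top $k$ all do, then the algorithm succeeds, because $n_2\ge2K$.

In (b), the bound (12) is $o(1)$ and (13) is $o(1/\log N)$, so Markov's inequality completes the proof. In (a), the same argument makes the limiting failure probability arbitrarily small as the constant $z$ grows.

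*Proof of (c).* For $\sigma=1$, use $p_{vw}=p$. For $\sigma<1$, let each entity independently choose a uniform set of $b=\lfloor N^{1/4}\rfloor$ users, each of whom follows it independently with probability $1-\sigma$. Given these sets, the model is $\sigma$-noisy, so it suffices to prove failure on average over the sets.

In both cases the in-degrees are independent and binomial, with common mean $\lambda\gg\log N$ and variance $v=(1+o(1))\sigma s$, where $s=s(\lambda)$. Given the sorted in-degrees, the graph is $\mathcal G(F)$.

We first check that the maximal in-degree is attained only once, whp. By (11), it is whp at most $d_0=\lambda+2\sqrt{v\log N}$. Put $q_d=\mathrm P(D_w=d)$ and $Q_d=\mathrm P(D_w>d)$. The ratios $q_{d+1}/q_d$ are at least $1-o(1)$, uniformly for $d\le d_0+\sqrt v$. Thus $q_d\le\kappa Q_d$ for all $d\le d_0$, with $\kappa=o(1)$. The intervals $(Q_d,Q_d+q_d)$ are disjoint, so a tie at a maximum of at most $d_0$ has probability at most
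$$\sum_{d\le d_0}N^2q_d^2(1-Q_d)^{N-2}\le\kappa\int_0^1N^2u(1-u/2)^{N-2}\,du=O(\kappa).$$

By Theorem 1, it now suffices to show that Algorithm 1 with $n_1=n_2=n=\lfloor(1-\eta)n_\sigma\rfloor$ misses entity $1$ whp. Put
$$\varepsilon=n/N,\qquad z^2=2(1-\eta/2)\log\log N,\qquad t=\varepsilon\lambda+z\sqrt{\varepsilon s}.$$
By (11) and a union bound, whp $F_1\le\lambda+\sqrt{2(1+\eta/4)\sigma s\log N}$. Given such a graph, $S_1$ has variance $O(\varepsilon s)$ and mean at most
$$\varepsilon\lambda+\sqrt{2(1-3\eta/4)\log\log N}\,\sqrt{\varepsilon s}.$$
Chebyshev's inequality gives $S_1<t$ whp.

On the other hand, the counts $S_w$, indexed by ID, are independent and identically distributed. For $\sigma=1$ their law is $\mathrm{Bin}(n,p)$. For $\sigma<1$ it is within total variation distance $b^2/N\le N^{-1/2}$ of $\mathrm{Bin}(b,(1-\sigma)\varepsilon)$. Both binomial laws have mean $\varepsilon\lambda$ and variance $(1+o(1))\varepsilon s$, and $z^2=o(\varepsilon s)$ because $\lambda\gg\log N$. By (11),
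$$\mathrm P(S_w\ge t)=(\log N)^{-1+\eta/2+o(1)}.$$
So whp more than $n$ entities have count at least $t$, and entity $1$ is not inspected. ∎

## X. Conclusion

For $M\le N$, $F_1\le N/2$, no tie at rank $k$ and $\delta\le1/10$, the two sums in (1) determine the worst-case cost of top-$k$ detection up to an absolute constant. The two-stage algorithm of [1] attains this cost. Adaptivity, follower lists and advance knowledge of the in-degree sequence together save at most a constant factor.

What makes the algorithm fast is that few entities have in-degrees within sampling error of the top ones. A heavy tail produces this separation, but so do a bounded spread of popularity and, more weakly, independent noise in the edges.

Two questions remain open. Algorithm 2 has large constants, and it would be useful to find the smallest factor that a stopping rule must lose. Also, the sharp constant in Theorem 4 needs expected in-degrees much larger than $\log N$, and we do not know the sharp threshold for sparser noisy graphs.
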